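\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\e{\varepsilon}
\def\R{{\bf R}}
\def\C{{\bf C}}
\def\Re{{\rm Re\,}}
\def\Im{{\rm Im\,}}
\def\A{{\cal A}}
\def\T{{\cal T}}
\title{On the least delay of causal smoothing filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the delay that causality forces on a linear time-invariant smoothing filter of unrestricted order in continuous time. The filter must match a pure delay within $e^{-\lambda}$ for $|\omega|\le a$ and have gain at most $e^{-\lambda W(|\omega|)}$ for $|\omega|\ge b>a$. Here $W$ is positive and nondecreasing, with a finite Paley--Wiener integral. For fixed $a,b,W$ and $\lambda\to\infty$, the least delay among filters with gain at most one is $T\lambda+p_1K\lambda^{1/5}+o(\lambda^{1/5})$. The constants $T,K>0$ are explicit, and $p_1\approx-2.38417$ is the largest real pole of the tritronqu\'ee solution of the first Painlev\'e equation. Under any fixed gain bound greater than one, the least delay is $T_*\lambda+O(\lambda^{1/3})$, where $T_*<T$ does not depend on the bound.
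\end{abstract}

\section{Introduction}
A smoothing filter should preserve low frequencies and damp high ones. The Paley--Wiener theorem \cite{PW} says which rates of damping are compatible with causality. Dokuchaev \cite{D} proposed the sub-ideal filters $\exp(-\alpha(s+\beta)^q)$, $q<1$, which have gain at most one and nearly the fastest possible decay. He observed that strong damping and closeness to the identity are reached along different sequences in this family. He also observed that, for $q$ near one, the impulse response looks like a delayed response. This raises a quantitative question: how much delay must a causal filter have in order to combine a given accuracy with a given damping?

For finite impulse response filters with exactly linear phase, the delay is half the length. The required length is described by Kaiser's empirical formula and by its asymptotic theory; see \cite{SS} and, for entire functions, \cite{EY}. Numerical designs reduce the delay by requiring nearly linear phase in the passband only \cite{CP,KM}, but they do not show how far the reduction can go. The $L_2$ distance from an ideal filter to the causal filters was studied in \cite{AR}. For pointwise tolerances, Nehari's theorem \cite{Ne} expresses feasibility through the norm of a Hankel operator, which still has to be evaluated. We know of no earlier determination of even the leading constant in the least delay over all causal filters.

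We find this constant in the limit of high accuracy, for fixed band edges and any positive nondecreasing attenuation profile that satisfies the Paley--Wiener condition. For passive filters, that is, filters with gain at most one, we find the second term as well. It has order $\lambda^{1/5}$, and its coefficient contains a pole of a Painlev\'e transcendent that is the same for all specifications. For equal ripples $e^{-\lambda}$ and a narrow transition band of width $L$, the leading terms are
$$
\frac{3\sqrt3}{\pi}\,\frac{\lambda}{L}\quad\hbox{for passive filters},\qquad
\frac{4}{\pi}\,\frac{\lambda}{L}\quad\hbox{for any fixed gain bound above one}.
$$
Here $\lambda\to\infty$ first, and then the band narrows. The corresponding value for exactly linear phase is $2\lambda/L$ \cite{SS}.

Our lower bounds use the classical duality for extremal problems in Hardy spaces \cite[Ch.~8]{Du}. The division into a global phase function and a local model follows the nonlinear steepest descent method \cite{DZ}. The tritronqu\'ee solution and similar scaling exponents are familiar from the focusing Schr\"odinger equation \cite{DGK,BT}. We solve the local model using Nevanlinna's theory of logarithmic branch points \cite{Nev} and Masoero's description of the tritronqu\'ee poles \cite{M1}. A pole of a Painlev\'e III transcendent was recently found in a different extremal problem, that of H\"ormander and Bernhardsson \cite{Li}.

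\section{Problem setting}
By a causal filter we mean a transfer function $H(s)$ that is bounded and holomorphic for $\Re s>0$ and real for $s>0$. This includes all convolutions over the past with a real integrable impulse response. The filters constructed below are such convolutions.

Fix $0<a<b$ and a nondecreasing right-continuous function $W:[b,\infty)\to(0,\infty)$ such that
\begin{equation}\label{PW}
\int_b^\infty W(t)\,t^{-2}dt<\infty .
\end{equation}
Given $\lambda>0$, $M\ge1$ and $\tau\in\R$, we impose the following conditions for almost all $\omega$.
\begin{itemize}
\item[(a)] {\em Approximation of a delay:} $|H(i\omega)-e^{-i\omega\tau}|\le e^{-\lambda}$ for $|\omega|\le a$.
\item[(b)] {\em Damping:} $|H(i\omega)|\le e^{-\lambda W(|\omega|)}$ for $|\omega|\ge b$.
\item[(c)] {\em Bounded gain:} $|H(i\omega)|\le M$.
\end{itemize}
We call $\tau$ {\em admissible} if some causal filter satisfies (a)--(c). Any number larger than an admissible one is admissible, since a pure delay can be added. The {\em least delay} $\tau_M(\lambda)$ is the infimum of the admissible $\tau$. By the Paley--Wiener theorem, no $\tau$ would be admissible without (\ref{PW}).

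It is convenient to work in $\Pi=\{z=x+iy:\ y>0\}$. Put $F^\#(z)=\overline{F(-\bar z)}$, and substitute $F(z)=e^{-i\tau z}H(-iz)$. Then $\tau$ is admissible if and only if there is a holomorphic $F=F^\#$ on $\Pi$ such that $e^{i\tau z}F$ is bounded and, almost everywhere,
\begin{equation}\label{F}
|F-1|\le e^{-\lambda}\ \hbox{on }[0,a],\qquad
|F|\le e^{-\lambda W}\ \hbox{on }[b,\infty),\qquad
|F|\le M\ \hbox{on }[0,\infty).
\end{equation}

A holomorphic function $O$ on $\Pi$ is {\em outer} if $\log|O|$ is the Poisson integral of its boundary values. We use two standard facts \cite{Du}. A bounded holomorphic function divided by an outer function is bounded if its boundary values are bounded. A function in the Hardy space $H^1(\Pi)$ has zero integral over $\R$.

Let $\A$ be the class of functions holomorphic in $\Pi$ and continuous in $\bar\Pi=\Pi\cup\R$. Powers are principal values, extended to $\bar\Pi$ by continuity. The letters $C$ and $\rho$ denote positive constants that may change from line to line and do not depend on $\lambda$.

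\section{The least delay of passive filters}
Extend $W$ by zero to $[0,b)$. Then $dW$ is a positive measure on $[b,\infty)$ with an atom at $b$, and $\int t^{-1}dW(t)<\infty$. For $c\in(a,b)$, put
$$
R(z)=\frac{(z-c)^{3/2}(z+c)^{3/2}}{(z-a)^{1/2}(z+a)^{1/2}},\qquad
S(z)=\frac2\pi\int\frac{t\,dW(t)}{R(t)(t^2-z^2)} .
$$
We determine $c$ from the equation
\begin{equation}\label{c}
\int_a^c|R(x)|S(x)\,dx=1 .
\end{equation}
The left side is continuous and strictly increasing in $c$, because it depends on $c$ through the upper limit and the factor $((c^2-x^2)/(t^2-c^2))^{3/2}$. It tends to $0$ as $c\to a$. Because of the atom, it tends to $\infty$ as $c\to b$. Thus (\ref{c}) has exactly one root. Define $m\in(a^2,c^2)$ by
\begin{equation}\label{m}
\int_a^c\frac{(x^2-m)\,dx}{\sqrt{(x^2-a^2)(c^2-x^2)}}=0,
\end{equation}
and set
$$
T=\frac2\pi\int\frac{t\,dW(t)}{R(t)},\quad
\kappa=\frac{(2c)^{3/2}S(c)}{\sqrt{c^2-a^2}},\quad
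\psi=\frac{c^2-m}{\sqrt{2c(c^2-a^2)}},\quad
K=\frac{(\kappa/4)^{1/5}}{\psi}.
$$

The {\em tritronqu\'ee solution} is the unique solution of $Z''=6Z^2-x$ with $Z(x)\sim-\sqrt{x/6}$ as $x\to\infty$ in $|\arg x|<4\pi/5$. It is meromorphic, and real on $\R$. Let $p_1$ be its largest real pole. By \cite[Theorem 2.3]{AT}, $|p_1+2.38417|<10^{-5}$.

\begin{theorem}\label{Th1}
Let $0<a<b$ be fixed, and let $W$ be a fixed positive nondecreasing function satisfying (\ref{PW}). Then
$$
\tau_1(\lambda)=T\lambda+p_1K\lambda^{1/5}+o(\lambda^{1/5})\qquad\hbox{as }\lambda\to\infty .
$$
\end{theorem}

The frequency $c$ has the following meaning. On $(a,c)$, a good filter has $F$ close to $1$, and the bound $|F|\le1$ restricts the phase of $1-F$. On $(c,b)$, the same bound restricts the modulus of $F$. The second term comes from a neighbourhood of $c$ of width $\lambda^{-2/5}$.

\medskip
{\em Proof of Theorem \ref{Th1}.} Step 1 builds a function with this behaviour. Steps 2--4 solve the local problem near $c$. Steps 5 and 6 transfer the solution to filters. Throughout,
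$$
\e=\Bigl(\frac4{\kappa\lambda}\Bigr)^{2/5},\qquad \zeta=\frac{z-c}{\e},\qquad
\theta_\sigma(\zeta)=\tfrac85\zeta^{5/2}-2\sigma\zeta^{1/2}.
$$
For real $\sigma$, the function $e^{i\theta_\sigma}$ is unimodular for $\zeta>0$ and positive for $\zeta<0$.

\subsection*{Step 1. A reference function}
\begin{lemma}\label{LE}
Fix $\sigma\in\R$ and let $\tau=T\lambda+\sigma K\lambda^{1/5}$. There are holomorphic functions $E=E_\lambda$ on $\Pi$, continuous and zero-free up to $(-b,b)$, with the following properties.
\begin{itemize}
\item[(i)] $E^\#=E$, and $e^{i\tau z}E$ is bounded and outer. The modulus $|E|$ equals $e^{-\lambda}$ on $[0,a]$, $1$ on $[c,b)$, and $e^{-\lambda W}$ a.e.\ on $(b,\infty)$. On $[a,c]$, $E/E(c)>0$.
\item[(ii)] $E(c+\e\zeta)/E(c)\to e^{i\theta_\sigma(\zeta)}$ locally uniformly in $\bar\Pi$ as $\lambda\to\infty$.
\item[(iii)] For some fixed $Y>0$ and all large $\lambda$, we have $|E|\le C$ on $[a,c]$, $|E|^{-1}\le Ce^{-\rho|\zeta|^{5/2}}$ on $[c,c+iY]$, and $|E|^{-1}\le e^{-\rho\lambda}$ on $[iY,c+iY]$.
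\end{itemize}
\end{lemma}

{\em Proof.} Let $\Delta=\sigma K\lambda^{1/5}=\sigma/(\psi\e^{1/2})$, and put
$$
\Phi(z)=i+\int_0^zRS\,d\xi,\quad
\Psi(z)=\int_0^z\frac{(\xi^2-m)\,d\xi}{\sqrt{(\xi^2-a^2)(\xi^2-c^2)}},\quad
E=e^{i\lambda\Phi-i\Delta\Psi}.
$$
The root is asymptotic to $\xi^2$ at infinity. We have $\Phi^\#=-\Phi$ and $\Psi^\#=-\Psi$, so $E^\#=E$. Both $\Phi'$ and $\Psi'$ are real on $(0,a)\cup(c,b)$ and imaginary on $(a,c)$, where $\Phi'=-i|R|S$. Hence $E/E(c)>0$ on $[a,c]$. By (\ref{c}), the function $u=-\Im\Phi$ equals $-1$ on $[0,a]$, increases strictly on $[a,c]$, and vanishes on $[c,b)$.

Write $u=\int u_t\,dW(t)$, where
$$
u_t(z)=-\Im\int_c^z\frac{T_tR(\xi)}{t^2-\xi^2}\,d\xi,\qquad T_t=\frac{2t}{\pi R(t)}.
$$
The integrand is $-T_t+O(\xi^{-2})$ at infinity and has residues $\mp1/\pi$ at $\pm t$. Therefore $u_t-T_ty$ is bounded and harmonic. Its boundary values are $-1$ for $|x|>t$, zero for $c\le|x|<t$, and negative for $|x|<c$. Integrating its Poisson representation against $dW$, we get $u=-W$ a.e.\ on $(b,\infty)$ and
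\begin{equation}\label{u}
u(z)=Ty-\frac y\pi\int_\R\frac{|u(t)|}{|t-z|^2}\,dt .
\end{equation}
The function $\Im\Psi-y$ is also bounded and harmonic. By (\ref{m}), its boundary values vanish outside $a<|x|<c$. Since $\log|E|=\lambda u+\Delta\Im\Psi$, property (i) follows.

Property (ii) follows from the expansions
\begin{equation}\label{loc}
\Phi(z)-\Phi(c)\sim\tfrac25\kappa(z-c)^{5/2},\qquad
\Psi(z)-\Psi(c)\sim2\psi(z-c)^{1/2}\qquad(z\to c).
\end{equation}

For (iii), let $z=c+iy$ with $y>0$, and let $t\ge b$. The argument of $R(z)/(t^2-z^2)$ is
$$
\tfrac{3\pi}4+\tfrac32\arg(z+c)-\tfrac12\arg(z+a)-\tfrac12\arg(z-a)-\arg(t^2-z^2).
$$
Here $0<\arg(z+c)<\arg(z+a)<\arg(z-a)<\pi/2$. Also $\arg(z+a)<2\arg(z+c)$ and $-\pi/2<\arg(t^2-z^2)<0$. So the displayed argument lies in $(\pi/2,3\pi/2)$, and $\partial_yu=-\Re\Phi'>0$ on this vertical ray.

Together with (\ref{loc}), this gives $\lambda u\ge\rho|\zeta|^{5/2}$ on $[c,c+iY]$ for any fixed $Y$. Likewise $\lambda u\le-\rho|\zeta|^{5/2}$ on $[a,c]$. On both segments, $|\Delta\Im\Psi|\le C|\zeta|^{1/2}$. Finally, (\ref{u}) allows us to choose $Y$ with $u\ge1$ on $[iY,c+iY]$. This proves (iii). $\Box$

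\subsection*{Step 2. The cubic oscillator}
Consider the equation
\begin{equation}\label{ode}
v''+(4\zeta^3-2\sigma\zeta+\gamma)v=0
\end{equation}
and the sectors $\Sigma_j=\{2\pi j/5<\arg\zeta<2\pi(j+1)/5\}$, with $j$ taken modulo $5$. We use three known results.

\begin{itemize}
\item[(S)] \cite{Si} For each $j$ there is a nonzero solution, unique up to a factor, that decays in $\Sigma_j$. It is called recessive there. Up to a factor, it equals $\zeta^{-3/4}e^{\pm i\theta_\sigma/2}(1+O(\zeta^{-1/2}))$, with the sign that gives decay. This formula is uniform, and can be differentiated, in closed subsectors of the open sector formed by $\Sigma_{j-1},\Sigma_j,\Sigma_{j+1}$. A ratio of independent solutions has a limit $w_j\in\C\cup\{\infty\}$ in $\Sigma_j$. We have $w_j=w_k$ exactly when the two recessive solutions are proportional, and $w_j\ne w_{j+1}$.

\item[(N)] \cite{Nev} Let $p$ be a locally univalent meromorphic function on a simply connected Riemann surface. Suppose that $p$ is a covering over the complement of a finite set and has exactly $n$ logarithmic branch points, $2\le n<\infty$. Then the surface is conformally $\C$, and $p$ is a ratio of two solutions of $v''+Pv=0$, where $P$ is a polynomial of degree $n-2$. The branch points correspond one-to-one to the $n$ Stokes sectors of this equation and lie over the limits of $p$ in them.

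\item[(M)] \cite[Theorems 1--3 and Section 2.3]{M1} A number $\sigma$ is a pole of the tritronqu\'ee solution if and only if, for some $\gamma$, equation (\ref{ode}) has $w_1=w_4$ and $w_0=w_3$. One can take $\gamma/28$ to be the coefficient of $(x-\sigma)^4$ in the Laurent series of $Z$. (The variable in \cite{M1} is $-\zeta$.)
\end{itemize}

Let $\sigma$ be a real pole. Then $\gamma$ is real, and one solution $v$ is recessive in both $\Sigma_1$ and $\Sigma_4$. Apply (S) to these two sectors, whose ranges of validity overlap in $\Sigma_0$. After normalization,
\begin{equation}\label{v}
v=\zeta^{-3/4}e^{-i\theta_\sigma/2}\bigl(1+O(\zeta^{-1/2})\bigr),\qquad
v'/v\sim-2i\zeta^{3/2}\qquad(\zeta\to\infty\hbox{ in }\bar\Pi).
\end{equation}
The solution $v^*(\zeta)=\overline{v(\bar\zeta)}$ is recessive in $\Sigma_0$ and $\Sigma_3$. Evaluation at $+\infty$ gives the Wronskian $v(v^*)'-v'v^*=4i$. In particular, $v$ has no real zeros. Put
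$$
f=iv^*/v,\qquad\hbox{so that}\qquad f'=-4/v^2 .
$$
By (\ref{v}), $f\to1$ at $-\infty$. Therefore $v^*+iv=-iv(f-1)$ is recessive in $\Sigma_2$. On the real line,
\begin{equation}\label{phi}
f=e^{i\varphi},\qquad \varphi(-\infty)=0,\qquad \varphi'=4/|v|^2>0 .
\end{equation}

\begin{lemma}\label{L0}
There is a real pole $\sigma_0$ for which $v$ has no zeros in $\bar\Pi$.
\end{lemma}

{\em Proof.} We construct the Riemann surface of $f$. (Surfaces of this type are classified in \cite{M2}.) The function $\Lambda(z)=\pi^{-1/2}\int_z^\infty e^{-t^2}dt$ is locally univalent, is a covering over $\C\setminus\{0,1\}$, and maps $\R$ decreasingly onto $(0,1)$. It has four logarithmic branch points: over $0$ at $+\infty$, over $1$ at $-\infty$, and over $\infty$ at $\pm i\infty$. Take three disjoint pieces, each with a map $p$:
$$
\begin{array}{ll}
X_+=\{\Im z\ge0\}, & p=\Lambda(z),\\
X_0=\{\Re\xi\ge0,\ \xi\ne0\},\quad & p=e^{i\xi},\\
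X_-=\{\Im z\le0\}, & p=1/\Lambda(z).
\end{array}
$$
Glue $\partial X_+$ to the upper imaginary half-axis of $X_0$, and $\partial X_-$ to the lower one, matching the values of $p$. Near each seam, $\Im p>0$ on the side of $X_0$ and $\Im p<0$ on the other side. We obtain a simply connected Riemann surface $X$ on which $p$ is locally univalent.

The preimage of the real line cuts $X$ into cells. Each cell is mapped bijectively onto a half-plane, and has three sides, over $(-\infty,0)$, $(0,1)$ and $(1,\infty)$. Each side belongs to two cells. So $p$ is a covering over $\C\setminus\{0,1\}$. There are exactly five logarithmic branch points:
\begin{itemize}
\item one over $1$, which joins the ends $-\infty$ of $X_\pm$ through $\xi=0$;
\item one over $0$, which joins the end $+\infty$ of $X_+$ to $\Im\xi=+\infty$;
\item one over $\infty$, which joins the end $+\infty$ of $X_-$ to $\Im\xi=-\infty$;
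\item one over $\infty$ inside $X_+$, and one over $0$ inside $X_-$.
\end{itemize}

By (N), we may identify $X$ with $\C$, and $P$ is a cubic. Conjugation of the coordinates is an anticonformal involution of $X$ that changes $p$ to $1/\bar p$. It is thus a reflection in a line, which is the image of the ray $\xi>0$. Choose the coordinate $\zeta$ so that this line is $\R$ and $X_+\cup\{\Im\xi>0\}$ becomes $\Pi$. Then $p$ has no poles in $\bar\Pi$. On $\R$ we have $|p|=1$, and $\arg p$ increases from $0$ to $\infty$.

The polynomial $P$ is half the Schwarzian derivative of $p$, so it is real. Its leading coefficient is positive, since otherwise the positive axis would lie in a Stokes sector and $p$ would have a limit at $+\infty$. An increasing affine change of $\zeta$ now gives (\ref{ode}) with real $\sigma=\sigma_0$ and real $\gamma$.

The limits of $p$ satisfy $w_2=1$ and $w_{4-j}=1/\bar w_j$. The other four limits lie in $\{0,\infty\}$, and $w_0\ne w_1$. Hence $w_1=w_4$ and $w_0=w_3$, and $\sigma_0$ is a pole by (M). Form $v$ and $f$ for this equation. The function $f$ has limits $0,\infty,1$ in $\Sigma_0,\Sigma_1,\Sigma_2$, and $p$ is a M\"obius transform of $f$. So $p=f$ or $p=1/f$. Both $p$ and $f$ have increasing argument on $\R$, whence $p=f$. The zeros of $v$ are the poles of $f$, and the lemma follows. $\Box$

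\subsection*{Step 3. A local obstruction}
Define
$$
J(G)=\int_{-\infty}^0(|G|-\Re G)\,d\zeta+\int_0^\infty|G|\,d\zeta-\Re\int_0^{i\infty}G\,d\zeta .
$$
\begin{lemma}\label{LB}
Let $\sigma$ be any real pole. For each sufficiently small $\delta>0$, there are $B\in\A$ and $N>0$ such that $J(Be^{-i\theta_{\sigma-\delta}})<0$ and the following hold: $|B|\le C(1+|\zeta|)^{-3/2}$ in $\bar\Pi$; $B\sim-\frac i4\zeta^{-3/2}$ at infinity in the closed second quadrant; $B>0$ on $(-\infty,-N]$.
\end{lemma}

{\em Proof.} Let $G_0=-iv^2$. By (S) and (\ref{v}), $fG_0=vv^*$ is $O(\zeta^{-3/2})$ in the first quadrant, and $(f-1)G_0=v(v^*+iv)$ is $O(\zeta^{-3/2})$ in the second. Both functions are entire. Cauchy's theorem gives
$$
\int_{-\infty}^0(f-1)G_0\,d\zeta+\int_0^\infty fG_0\,d\zeta=\int_0^{i\infty}G_0\,d\zeta .
$$
On $\R$ we have $fG_0=|G_0|$. Taking real parts, we get $J(G_0)=0$.

Put $G_1=G_0\cos^2(\delta\sqrt\zeta)$. The new factor is nonnegative on $\R$. On the negative axis, $|G_0|-\Re G_0=\frac12|v^*+iv|^2$ is $O(e^{-\rho|\zeta|^{5/2}})$. The same bound holds for $G_0$ on the positive imaginary axis. On the positive real axis, $|G_0|\sim\zeta^{-3/2}$. Therefore, for small $\delta$,
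$$
J(G_1)=-\int_0^\infty|G_0|\sin^2(\delta\sqrt\zeta)\,d\zeta+O(\delta^2)\le-\rho\delta+O(\delta^2)<0 .
$$

It remains to remove the small phase $-\varphi$ of $G_1$ near $-\infty$. Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put $\varphi_N(t)=\chi(t+N)\varphi(t)$ and
$$
\Gamma_N(\zeta)=\frac1\pi\int_\R\frac{\varphi_N(t)}{t-\zeta}\,dt
=\frac i\pi\int_0^\infty\widehat{\varphi_N}(\xi)e^{i\xi\zeta}d\xi .
$$
As $N\to\infty$, both $\varphi_N$ and $\varphi_N'$ tend to $0$ in $L_2$, so $\widehat{\varphi_N}\to0$ in $L_1$. Thus $\Gamma_N\in\A$, $\Gamma_N(\infty)=0$, and $\Gamma_N\to0$ uniformly. On $\R$, $\Im\Gamma_N=\varphi_N$.

The function $G=G_1e^{\Gamma_N}$ has argument $\varphi_N-\varphi$ on $\R$, so it is positive on $(-\infty,-N]$. On the negative axis, $|G|-\Re G\le C|G_1|\varphi^2$. This bound is integrable, since $|v|\varphi\sim|v^*+iv|$. By dominated convergence, $J(G)\to J(G_1)$. Fix $N$ with $J(G)<0$ and take
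$$
B=Ge^{i\theta_{\sigma-\delta}}=-\tfrac i4\,v^2e^{i\theta_\sigma}\bigl(1+e^{2i\delta\sqrt\zeta}\bigr)^2e^{\Gamma_N}.
$$
The remaining properties follow from (\ref{v}). $\Box$

\subsection*{Step 4. A local filter}
\begin{lemma}\label{LA}
For each $\sigma>\sigma_0$, there are $N>0$ and $A\in\A$, with $|A|\le C(1+|\zeta|)^{-2}$, such that $g=Ae^{i\theta_\sigma}$ satisfies
$$
\int_\R g=1,\qquad \sup_{\zeta\ge-N}\Bigl|\int_\zeta^\infty g\Bigr|<1,\qquad
\int_{-\infty}^{-N}|g|\le\frac12,\qquad |\arg g|\le\frac\pi6\ \hbox{ on }(-\infty,-N].
$$
\end{lemma}

{\em Proof.} Let $f$ correspond to $\sigma_0$. By Lemma \ref{L0} and (\ref{v}), it is holomorphic on $\bar\Pi$, and there
\begin{equation}\label{fb}
|f'|+|f''|\le C(1+|\zeta|)^3|e^{i\theta_{\sigma_0}}| .
\end{equation}

We first move $f(\R)$ inside the unit disc. Let $\delta=(\sigma-\sigma_0)/4$ and
$$
\ell(\zeta)=\int_\R\Bigl(\frac{\sin\delta(\sqrt\zeta-t)}{\sqrt\zeta-t}\Bigr)^4\frac{dt}{(1+t^2)^{3/2}}
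=\int_0^{4\delta}\mu(\xi)\cos(\xi\sqrt\zeta)\,d\xi .
$$
Here $\mu\ge0$, because both factors of the convolution have nonnegative Fourier transforms. The first formula shows that $\ell\asymp(1+\zeta)^{-3/2}$ for $\zeta\ge0$. The second shows that $\ell$ is entire and
\begin{equation}\label{lb}
|\ell|+(1+|\zeta|)^{1/2}|\ell'|\le Ce^{4\delta\Im\sqrt\zeta}\qquad\hbox{in }\bar\Pi .
\end{equation}
It also shows that $\ell\ge\ell(0)>0$ and $|\ell'|\le C\ell$ for $\zeta\le0$.

By (\ref{v}) and (\ref{phi}), the product $\ell\varphi'$ is positive and bounded on $\R$. It is bounded away from zero on $[0,\infty)$ and tends to zero at $-\infty$. Choose $\eta>0$ with $\eta\ell\varphi'\le1$, and put $f_1=f+i\eta\ell f'$. On $\R$ we have $f_1=(1-\eta\ell\varphi')f$. Hence
\begin{equation}\label{f1}
f_1(-\infty)=1,\qquad \sup_{\zeta\ge-N}|f_1|<1\quad\hbox{for every }N .
\end{equation}
As $\zeta\to-\infty$, we have $f''/f'=-2v'/v\sim4|\zeta|^{3/2}$ and $f'\sim i\varphi'$. Therefore
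\begin{equation}\label{f1p}
-f_1'\sim4\eta\,\ell\varphi'|\zeta|^{3/2}>0 .
\end{equation}

Next we cut $f_1$ off at $+\infty$. Let $k(\zeta)=(\sin\sqrt\zeta/\sqrt\zeta)^{10}$ and $k_n(\zeta)=k(\zeta/n)$. Then $0\le k_n\le1$ for $\zeta\ge0$, and $1\le k_n\le k$ for $\zeta\le0$. By (\ref{fb}), (\ref{lb}) and (\ref{f1p}), we can fix $N$ such that $|\arg(-f_1')|\le\pi/8$ on $(-\infty,-N]$ and $\int_{-\infty}^{-N}|f_1'|k\le1/4$.

For $\zeta\ge-N$, the primitive $I(\zeta)=\int_0^\zeta f_1$ is $O(1+|\zeta|^{1/2})$. Indeed, $f=ie^{i\theta_{\sigma_0}}+O(\zeta^{-1/2})$ at $+\infty$, and $e^{i\theta_{\sigma_0}}$ has a bounded primitive. The term $\ell f'$ is integrated by parts using (\ref{lb}). Two more integrations by parts give
$$
F_n(\zeta):=-\int_\zeta^\infty f_1'k_n=f_1k_n-Ik_n'-\int_\zeta^\infty Ik_n''=f_1k_n+O(n^{-1/2}),
$$
uniformly for $\zeta\ge-N$. Here we used that $k'$ and $k''$ are $O(\zeta^{-5})$ at $+\infty$. By dominated convergence,
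$$
F_n(-\infty)=F_n(0)-\int_{-\infty}^0f_1'k_n\to f_1(-\infty)=1 .
$$
In view of (\ref{f1}), $g=-f_1'k_n/F_n(-\infty)$ has the four stated properties for large $n$. Finally, (\ref{fb}) and (\ref{lb}) give
$$
|ge^{-i\theta_\sigma}|\le C_n(1+|\zeta|)^{-2}\exp\bigl((10n^{-1/2}-4\delta)\Im\sqrt\zeta\bigr).
$$
For a large fixed $n$, this is the required bound on $A$. $\Box$

\subsection*{Step 5. The lower bound}
Let $\sigma$ be a real pole. Take $\delta,B,N$ from Lemma \ref{LB}, and put $G=Be^{-i\theta_{\sigma-\delta}}$. We show that $\tau=T\lambda+(\sigma-\delta)K\lambda^{1/5}$ is not admissible for large $\lambda$. Let $E$ be given by Lemma \ref{LE} for this $\tau$.

Choose a sign and $\nu\in[-\frac12,\frac32]$ so that $r(z)=\pm(-iz/c)^\nu$ satisfies $r(c)=E(c)$. Put
$$
B_\e(z)=B\Bigl(\frac{z-c}\e\Bigr),\qquad Q=\frac{B_\e\,B_\e^\#\,r}{\e\,B(-2c/\e)\,E}.
$$
For large $\lambda$ we have $B(-2c/\e)>0$, so $Q^\#=Q$. Uniformly in the closed first quadrant,
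\begin{equation}\label{Q}
Q(z)=\frac{B(\zeta)}{\e}\,\frac{E(c)}{E(z)}\,q(z),\qquad
q(z)=(1+o(1))\Bigl(\frac{2c}{z+c}\Bigr)^{3/2}\Bigl(\frac zc\Bigr)^{\nu}.
\end{equation}
In particular, $|q|\le C(1+|z|^{-1/2})$. Also $q(x)>0$ for $x>0$.

Suppose that $F$ satisfies (\ref{F}) with $M=1$. By Lemma \ref{LE}(i), $F/E$ is bounded in $\Pi$. So for fixed $\lambda$ we have $FQ=O(|z|^{-1/2}(1+|z|)^{-1})$, and $FQ\in H^1(\Pi)$. By symmetry, $\Re\int_0^\infty FQ\,dx=0$. Write $FQ=Q+(F-1)Q$ on $(0,c)$ and apply (\ref{F}). This gives
\begin{equation}\label{dual}
0\le\Re\int_0^cQ+\int_0^a|EQ|+\int_a^c(|Q|-\Re Q)+\int_c^\infty|EQ| .
\end{equation}

Let $\lambda\to\infty$. By (\ref{Q}), the second term is $O(\e^{1/2})$, and the fourth tends to $\int_0^\infty|G|$. In the third term, the integrand vanishes for $\zeta\le-N$, since $Q>0$ there. By Lemma \ref{LE}(ii), this term tends to $\int_{-\infty}^0(|G|-\Re G)$.

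In the first term, move the path to the segments joining $0$, $iY$, $c+iY$ and $c$. The function $Q$ is real on the imaginary axis, so the first segment contributes nothing to the real part. By Lemma \ref{LE}(iii), the second contributes $o(1)$. By Lemma \ref{LE}(ii), (iii) and dominated convergence, the third contributes $-\Re\int_0^{i\infty}G\,d\zeta+o(1)$.

Thus the right side of (\ref{dual}) tends to $J(G)<0$, and no such $F$ exists for large $\lambda$. Since $\delta$ can be arbitrarily small,
\begin{equation}\label{low}
\liminf_{\lambda\to\infty}\frac{\tau_1(\lambda)-T\lambda}{K\lambda^{1/5}}\ge\sigma\qquad\hbox{for every real pole }\sigma .
\end{equation}

\subsection*{Step 6. Construction of the filters}
Let $\sigma>\sigma_0$ and $\tau=T\lambda+\sigma K\lambda^{1/5}$. Take $E$ from Lemma \ref{LE} and $A,g,N$ from Lemma \ref{LA}. Put
$$
U(z)=\frac{A(\zeta)}{\e E(c)},\qquad V(z)=i\Bigl(\frac{-iz}c\Bigr)^{\nu}\Bigl(1-\frac{iz}{100c}\Bigr)^{-6},
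$$
where now $\nu\in[0,4)$ is chosen so that $iE(c)e^{-i\pi\nu/2}=1$. Then $V^\#=-V$ and $|V|\le C(1+|z|)^{-2}$. On $[a,c]$, we have $|V|\ge\rho$ and $|\arg(E(c)V)|\le0.06$. For a complex number $\alpha$, define
\begin{equation}\label{D}
D=E\,\bigl(\alpha U-(\alpha U)^\#+\e^{1/2}V\bigr),\qquad F(z)=1-\int_0^zD(\xi)\,d\xi .
\end{equation}
Since $D^\#=-D$, we have $F^\#=F$.

By Lemma \ref{LE} and dominated convergence, $\e(EU)(c+\e\zeta)\to g(\zeta)$ in $L_1(\R)$. Also $|U^\#(x)|\le C\e(1+x)^{-2}$ for $x\ge0$. So the equation $\int_0^\infty D=1$ has the form $\alpha I_1+\bar\alpha I_2+I_3=1$, with $I_1\to1$ and $I_2,I_3\to0$. It has a solution $\alpha\to1$, which we fix. Then $F(x)=\int_x^\infty D$.

We check (\ref{F}) for large $\lambda$. On $[0,a]\cup[b,\infty)$, we have $|D|\le C\e^{1/2}(1+x)^{-2}|E|$. Since $W$ is nondecreasing, it follows that
\begin{equation}\label{bands}
|F-1|\le C\e^{1/2}e^{-\lambda}\ \hbox{ on }[0,a],\qquad |F|\le C\e^{1/2}e^{-\lambda W}\ \hbox{ on }[b,\infty).
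\end{equation}
For $x\ge c-N\e$, we have $F(x)=\int_\zeta^\infty g+o(1)$ uniformly, so $|F|<1$ there. For $a\le x\le c-N\e$,
$$
D=|E|\,\bigl(\alpha\e^{-1}A(\zeta)+\e^{1/2}E(c)V+O(\e)\bigr).
$$
Here $\arg A=\arg g$, and the second term dominates the third. Hence $|\arg D|\le\pi/4$. The number $w=\int_a^xD$ lies in the same sector, and $|w|\le\frac12+o(1)$. Therefore $|1-w|\le1$, and $|F(x)|\le1+|F(a)-1|$.

We have shown that $|F|\le1+\frac12e^{-\lambda}$ on $\R$. Together with (\ref{bands}), this implies that $(1-\frac12e^{-\lambda})F$ satisfies (\ref{F}) with $M=1$.

It remains to check causality. For fixed $\lambda$, we have $D=O(e^{\tau y})$ in $\Pi$, and $\tau>0$. Integration along vertical lines gives $F=O(e^{\tau y})$, so $e^{i\tau z}F$ is bounded. Since $F,F'\in L_2(\R)$, the impulse response is integrable.

Thus $\tau$ is admissible for large $\lambda$, and
$$
\limsup_{\lambda\to\infty}\frac{\tau_1(\lambda)-T\lambda}{K\lambda^{1/5}}\le\sigma_0 .
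$$
Comparison with (\ref{low}) shows that $\sigma_0$ is the largest real pole $p_1$, and that the limit exists and equals $p_1$. Theorem \ref{Th1} is proved. $\Box$

\medskip
Filter specifications often allow the gain to reach the top of the passband ripple. This does not change the answer.

\begin{corollary}\label{Cor}
Theorem \ref{Th1} remains true if the bound $|H(i\omega)|\le1$ is replaced by $|H(i\omega)|\le1+e^{-\lambda}$.
\end{corollary}

{\em Proof.} Dividing such a filter by $1+e^{-\lambda}$ gives a passive filter that satisfies (a) and (b) with $\lambda-\log2$ in place of $\lambda$. So the least delay lies between $\tau_1(\lambda-\log2)$ and $\tau_1(\lambda)$. $\Box$

\section{Filters with gain above one}
A fixed excess of gain, however small, changes the leading term. Let $\widetilde W(t)=1$ for $|t|\le a$, and $\widetilde W(t)=W(|t|)$ otherwise. Put
$$
\T(z)=\frac1\pi\int_\R\frac{\widetilde W(t)}{|t-z|^2}\,dt,\qquad T_*=\min_{a<x<b}\T(x).
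$$
This is the Paley--Wiener integral with its base point moved from $i$ to $z$. On $(a,b)$, $\lambda\T$ is the group delay of the minimum-phase filter with gain $e^{-\lambda\widetilde W}$, by Bode's gain--phase relation \cite{Bo}.

\begin{theorem}\label{Th2}
Under the assumptions of Theorem \ref{Th1}, for every fixed $M>1$,
$$
\tau_M(\lambda)=T_*\lambda+O(\lambda^{1/3})\qquad\hbox{as }\lambda\to\infty .
$$
Moreover, $T_*<T$.
\end{theorem}

{\em Proof of Theorem \ref{Th2}.} By (\ref{loc}), $u(c+iy)=o(y)$ as $y\to0$. So (\ref{u}) gives $T=\pi^{-1}\int|u(t)|(t-c)^{-2}dt$. We have $|u|\ge\widetilde W$ a.e., with strict inequality on $(a,c)$. Hence $T>\T(c)\ge T_*$.

On $(a,b)$, $\T''>0$, and $\T$ tends to infinity at both ends. Let $c_*$ be its minimum point. For a fixed real $\sigma$, redefine
$$
\e=(\lambda\T''(c_*)/2)^{-1/3},\quad \zeta=(z-c_*)/\e,\quad \tau=T_*\lambda+\sigma/\e,\quad E=e^{-i\tau z}O .
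$$
Here $O=O^\#$ is an outer function with boundary modulus $e^{-\lambda\widetilde W}$. Then $\log|E|=y(\tau-\lambda\T(z))$. The function $E$ continues analytically across $(a,b)$, where $E'/E=i(\lambda\T-\tau)$. Consequently,
$$
E(c_*+\e\zeta)/E(c_*)\to e^{i\zeta^3/3-i\sigma\zeta}\qquad\hbox{locally uniformly}.
$$
Choose $Y$ with $\T\le T_*/2$ on $[iY,c_*+iY]$. For large $\lambda$, $|E|^{-1}\le e^{-\rho\lambda}$ there. On $[c_*,c_*+iY]$ we have $T_*-\T\ge\rho y^2$, and so $|E|^{-1}\le Ce^{-\rho|\zeta|^3}$.

For the upper bound, note that functions whose Fourier transforms are smooth and compactly supported are dense in $L_1(\R)$. So there is such a function $g_0$ for which $g=g_0e^{i\zeta^3/3}$ satisfies $\int g=1$ and $\int|g|<M$. For a large fixed $\sigma$, the function $A=g_0e^{i\sigma\zeta}$ is $O((1+|\zeta|)^{-2})$ in $\bar\Pi$. Define $F$ by (\ref{D}), with $c_*$ in place of $c$ and with $V=0$. The choice of $\alpha$, the bounds (\ref{bands}) and the causality argument of Step 6 apply unchanged. In addition, $\sup_\R|F|\le\int_0^\infty|D|\to\int|g|<M$. So $\tau$ is admissible for large $\lambda$.

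For the lower bound, put $U=i\e^{-1}E(c_*)(\zeta+i)^{-2}$ and $Q=(U+U^\#)/E$. Then $\int_0^\infty|EQ|\le\pi$. If $F$ satisfies (\ref{F}), then $FQ\in H^1(\Pi)$, and as in Step 5,
$$
0=\Re\int_0^\infty FQ\le\Re\int_0^{c_*}Q+(M+1)\pi .
$$
The change of path used in Step 5 gives
$$
\Re\int_0^{c_*}Q\to-\int_0^\infty\frac{e^{-s^3/3-\sigma s}}{(1+s)^2}\,ds .
$$
For a sufficiently negative fixed $\sigma$, this limit is less than $-(M+1)\pi$. Then $\tau$ is not admissible for large $\lambda$. $\Box$

\section{Illustrative examples}
{\em Equal ripples.} Let $W\equiv1$ and $L=b-a$. The products $LT$ and $LT_*$ depend only on $b/a$. To find their limits as $b/a\to1$, take $L=1$, $c=a+s$, and let $a\to\infty$. The left side of (\ref{c}) tends to
$$
\frac1{\pi(1-s)^{3/2}}\int_0^s\frac{(s-x)^{3/2}}{x^{1/2}(1-x)}\,dx=1+\frac{3s/2-1}{(1-s)^{3/2}} .
$$
By monotonicity, the root tends to $s=2/3$. Hence $T=2b/(\pi R(b))$ tends to $\pi^{-1}(1/3)^{-3/2}$. Also $\T(a+s)-1/(\pi s(1-s))\to0$ uniformly in $s\in(0,1)$. Therefore
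$$
LT\to\frac{3\sqrt3}\pi\approx1.654,\qquad LT_*\to\frac4\pi\approx1.273 .
$$
The value for exactly linear phase is $2$. In this limit, the largest possible saving in delay is thus $17.3\%$ for passive filters, and $36.3\%$ under any fixed gain bound above one.

\medskip
{\em Sub-ideal damping.} Let $W(\omega)=\omega^q$, with $a,b$ fixed and $q\to1$ from below. The integral defining $S$ converges even for $q=1$, so $c$ stays in a compact subset of $(a,b)$. We have $t/R(t)=t^{-1}+O(t^{-3})$ and $\int t^{-1}dW=b^{q-1}/(1-q)$. These relations, and the definition of $\T$, give
$$
T=\frac2{\pi(1-q)}+O(1),\qquad T_*=\frac2{\pi(1-q)}+O(1).
$$
In \cite{D}, the gain bound $e^{-\lambda|\omega|^q}$ is met by $\exp(-\alpha(s+\beta)^q)$ with $\alpha=\lambda/\cos(q\pi/2)\sim2\lambda/(\pi(1-q))$. For $q$ near one, that filter resembles a delay by $\alpha$. Theorems \ref{Th1} and \ref{Th2} show that a delay of this size is necessary for every filter satisfying (a)--(c), when $\lambda\to\infty$ first and then $q\to1$.

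\section{Conclusion}
For fixed band edges and a positive nondecreasing attenuation profile satisfying (\ref{PW}), we have found the leading term of the least delay of a causal smoothing filter, under every fixed gain bound $M\ge1$. It takes one value for $M=1$ and a strictly smaller value for all $M>1$. For $M=1$ we have also found the second term, which is governed by the largest real pole of the tritronqu\'ee solution. The results are asymptotic, and we give no numerical bound for the remainders at moderate $\lambda$. The exact coefficient of $\lambda^{1/3}$ for $M>1$, filters of prescribed finite order, and discrete time are not treated here.

\end{document}
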